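# A Separation Principle for Goal-Directed Planning, Localization and Mapping with Reliable Sensors and Actuators in Spatially Independent Environments

Claude

*Autonomous unpublished manuscript*

**Abstract**—The problem of reaching a goal at least expected cost is studied for a robot that observes neither its own state nor the map directly. The robot moves on a known \(N\)-vertex graph of polynomial growth, such as a grid. The map has independent components, motion and sensing are local, and step costs have bounded ratio. The robot can stop and read its position (with bounded error) and the nearby components, each correctly with probability at least \(1/2+\gamma\). It can make any single move with the same reliability. Under these assumptions a separation principle is proved. A fixed sequence of waypoints, joined by local controllers that forget everything at each waypoint, costs at most \(1+\epsilon\) times the optimum over all history-dependent policies. The waypoint spacing is at most \(\exp(O(\log^2(1/\epsilon)))\), independently of \(N\), and the noise need not be small. This gives a deterministic approximation scheme using \(F(\epsilon)N+O(N\log N)\) operations, with \(F\) doubly exponential in \(\log^2(1/\epsilon)\). The guarantee persists when the map probabilities are estimated from logarithmically many training readings per component. Unless P = NP, neither can the scheme be made fully polynomial nor can spatial independence be dropped.

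## I. INTRODUCTION

This paper concerns a robot that must travel to a goal through an unknown environment with noisy actuators and noisy sensors. This is the goal-directed form of the simultaneous planning, localization and mapping (SPLAM) problem. It is a partially observed Markov decision process (POMDP) with exponentially many hidden states. It is shown that, for a spatially independent environment and reliable sensors and actuators, the problem separates up to a factor \(1+\epsilon\) into a deterministic shortest path problem and local SPLAM problems of constant size.

The central obstacle in Bayesian mapping is that uncertainty about the pose correlates the map components, even when they are independent a priori [3]. The approach of [1], [2] avoids these correlations by localizing against landmarks and estimating each component separately. In [1], a reliable sensor assumption is used to obtain convergence of the estimates under every non-anticipative policy, and controls are chosen by certainty equivalence. That separation principle concerns estimation. It does not say how much cost is incurred by declining to plan with the full posterior.

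That question is answered here. The benchmark is the optimal policy, which may remember everything, exploit every correlation, localize against the map it has built, and change its route at any time. The policy constructed below fixes its route before it starts and keeps correlations for a bounded number of actions. Its relative loss tends to zero as that number grows, uniformly in the size of the world. To the author's knowledge, this is the first polynomial-time approximation scheme for a general class of navigation problems in which both pose and map are hidden and the noise is not small.

It is not enough to relocalize periodically and solve the resulting Markov decision problem. Such a model treats the map as redrawn after each period. It overlooks the value of remembered terrain, and it wrongly allows a bad component to be improved by leaving and returning. Moreover, a robot with a hidden pose cannot tell exactly when it is on old ground. The proof erases the long loops of an optimal trajectory, fixes a coarse description of what remains, and shows that a forgetful robot can imitate the optimal policy conditioned on that description.

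General POMDPs are hard to solve and to approximate [4], [5]. Guarantees based on filter stability [6] concern the whole hidden state, which here includes the map. Finite approximations of active SLAM are asymptotically optimal [7], but they discretize beliefs over pose and map jointly. Composing local controllers along a graph is a standard architecture [8], [9], and near-optimality of a nominal plan with feedback is known in the small-noise limit [10], [11]. When the pose is known and motion and sensing are exact, the problem becomes a version of the Canadian traveller problem [12]–[15], in which localization plays no part.

Section II records three probabilistic facts and Section III gives the model. Section IV presents the algorithms and the results. Section V discusses earlier work and limitations. The proofs are in the Appendix.

## II. PRELIMINARIES

Total variation distance is written \(\|\cdot\|\), and entropy \(H\) is measured in nats.

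**F1 (Coupling).** Let \(\alpha,\alpha'\) be laws on a finite set, and let \(O\sim\alpha\). Accept \(O\) with probability \(\min\{1,\alpha'(O)/\alpha(O)\}\) and put \(O'=O\). On rejection, draw \(O'\) from the normalization of \((\alpha'-\alpha)_+\). Then \(O'\sim\alpha'\), and rejection has probability \(\|\alpha-\alpha'\|\).

**F2 (Conditioning).** Let \(\Xi,X_0,X_1,\dots\) be discrete random variables, with each \(X_i\) a function of \(X_{i+1}\). Let \(\tau_i\) be the distance between the laws of \(X_{i+1}\) given \((X_i,\Xi)\) and given \(X_i\). For any index set \(\mathcal A\) determined by \(\Xi\),

\[
E\sum_{i\in\mathcal A}\tau_i\le\sqrt{E|\mathcal A|\,H(\Xi)/2}. \tag{1}
\]

Indeed, Pinsker's inequality and the chain rule [16] give \(2\sum_iE\tau_i^2\le\sum_iI(\Xi;X_{i+1}\mid X_i)\le H(\Xi)\), and Cauchy–Schwarz gives (1).

**F3 (Unread components).** Let \(Q\) have independent components. Suppose that \(P(X=x\mid Q)\) depends only on the components in a set \(V(x)\). Then, given \(X=x\), the components outside \(V(x)\) keep their original laws and are independent of one another and of those in \(V(x)\). This follows from Bayes' rule.

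## III. MODELING AND PROBLEM FORMULATION

### A. The Dynamical Model

The system state \(s\) lies in the vertex set \(S\) of a known connected undirected graph, with \(|S|=N\). Graph distance is denoted by \(\rho\), and \(B(s,t)\) is the ball of radius \(t\). The environment is \(Q=(q_x)_{x\in S}\). It is hidden and stays fixed during the mission. The ball \(B(s,1)\) is called the *footprint* at \(s\).

**A 1.** There are constants \(d,D,D',\kappa\) such that the following hold.

1. \(|B(s,t)|\le(t+1)^d\) for all \(s\) and \(t\).
2. The components \(q_x\in\{1,\dots,D\}\) are independent, with laws \(p_x\) that may vary with \(x\).
3. Under control \(u\), the next state \(r\in B(s,1)\) and an observation \(y\) are drawn from a known kernel \(p(r,y\mid s,u,Q_{B(s,1)})\). The step has a known cost \(c(s,u,Q_{B(s,1)})\in[1,\kappa]\).
4. There are at most \(D'\) controls, and at most \(D'\) pairs \((r,y)\) can follow a given \((s,u)\).

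The robot sees only \(y\). The free cells of a planar or spatial grid with known walls are an example of such a graph. Environmental fluctuations that are redrawn at each step, as in [1], can be absorbed into the kernel.

### B. Observation of the Environment and the State

The following hold for a constant \(\gamma\in(0,1/2]\), in every environment.

**A 2 (Reliable sensor).** One control leaves the state \(s\) unchanged and returns a position reading in \(B(s,1)\), together with a reading of each component of the footprint. Each reading is correct with probability at least \(1/2+\gamma\).

The component readings are listed in an order determined by \(s\). The robot need not know which components they describe unless it knows \(s\).

**A 3 (Reliable actuator).** For each state \(s\) and neighbor \(r\), some control takes \(s\) to \(r\) with probability at least \(1/2+\gamma\).

All other controls are arbitrary. They may be \(\kappa\) times cheaper than the reliable ones and may give no direct position information. An optimal robot may therefore seldom use A 2, and localize against its own map instead.

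### C. The Planning Problem

The robot starts at a known state \(s_0\ne g\), and the mission ends at the first time \(T\) with \(s_T=g\). A policy \(\mu\) is any non-anticipative, possibly randomized, rule for choosing controls from past controls and observations. Let \(c_t\) be the cost of the step from time \(t\) to time \(t+1\), and put

\[
J(\mu)=E\sum_{t<T}c_t,\qquad J^*=\inf_\mu J(\mu). \tag{2}
\]

The expectation includes \(Q\). The laws \(p_x\) are taken as known until Section IV-D. Throughout, \(C\) and the constants in \(O(\cdot)\) depend only on \(d,D,D',\kappa,\gamma\).

## IV. MAPPING AND PLANNING: IMPERFECT STATE SENSING

### A. Localization Routines

**Lemma 1.** *Let A 1–A 3 hold. There is an integer constant \(\lambda\ge\kappa\) such that, for every integer \(n\ge1\), the following routines exist. The bounds hold in every environment and from every unknown state \(s\).*

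- *FIX leaves the robot at \(s\) and reports \((s,Q_{B(s,1)})\). It costs at most \(\lambda n\) and errs with probability at most \(2^{-n}\).*
- *GO\((r)\) has expected cost at most \(\lambda(\rho(s,r)+n)\). It ends in \(B(r,1)\), and it ends away from \(r\) with probability at most \(\lambda(\rho(s,r)+n)2^{-n}\).*

**Proof.** See Appendix.

### B. Planning

Fix an accuracy parameter \(n\), and put

\[
R=\lceil(64\lambda^2+1)\ln n\rceil,\qquad \ell=4n^{6R+3\lambda+8}=\exp(O(\log^2n)). \tag{3}
\]

A *leg* from \(s\) to \(r\in B(s,\ell)\) is a decision tree with at most \(\ell\) actions on each branch. An action is an ordinary control, FIX, or GO\((x)\) with \(x\in B(s,\ell)\). The last action is GO\((r)\).

In an *ideal run* the routines never fail, and GO gives no observation. Each routine is *charged* its cost bound from Lemma 1, and each ordinary control is charged its cost. If \(r=g\), charging stops on first arrival at \(g\).

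Let \(\Gamma(s,r)\) be the least expected charge of a leg from \(s\) to \(r\), with \(Q\) drawn from the prior. This is a Bayesian SPLAM problem confined to a ball of radius \(O(\ell)\). Define

\[
W=\min\Big\{\sum_j\Gamma(z_{j-1},z_j):\ z_0=s_0,\ z_{\rm last}=g,\ \rho(z_{j-1},z_j)\le\ell\Big\}, \tag{4}
\]

where a route ends at its first visit to \(g\).

**Control Policy \(\mu^\circ\):**

1. Compute every \(\Gamma(s,r)\), and an optimal leg, by backward induction.
2. Find a minimizing route in (4) by Dijkstra's algorithm.
3. Execute its legs in order with the routines of Lemma 1, discarding all observations at each waypoint.

If an observation is absent from the current tree, the leg skips to its final GO. If the last leg ends without arrival, GO\((g)\) is repeated.

### C. Near-Optimality Analysis

The first result says that charges are a faithful measure of cost.

**Lemma 2.** *Let A 1–A 3 hold and let \(n\ge C\). In every fixed environment, executing a fixed route of \(m\) legs has expected cost at most \(m/n\) plus the sum of the expected charges of their ideal runs.*

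**Proof.** See Appendix.

Since the waypoints are fixed in advance, Lemma 2 can be averaged over \(Q\) leg by leg, even when the legs overlap. Every leg has charge at least one, so

\[
J(\mu^\circ)\le(1+1/n)W. \tag{5}
\]

The main work is the opposite comparison.

**Proposition 1.** *Let A 1–A 3 hold and let \(n\ge C\). Then \(W\le(1+C/n)J(\mu)\) for every policy \(\mu\).*

**Proof.** See Appendix.

**Theorem 1 (Separation principle).** *Let A 1–A 3 hold and let \(0<\epsilon<1/2\). For a choice of \(n=O(1/\epsilon)\), and hence with \(\ell\le\exp(C\log^2(1/\epsilon))\),*

\[
J(\mu^\circ)\le(1+\epsilon)J^*. \tag{6}
\]

*The policy \(\mu^\circ\), and a number within a factor \(1+\epsilon\) of \(J^*\), are computed deterministically in \(N\ell^{O(\ell)}+O(N\log N)\) arithmetic operations.*

**Proof.** See Appendix.

### D. Mapping and Adaptive Control

Suppose now that the \(p_x\) are unknown and are learned before the mission, as in [1]. In each training round the environment is redrawn, and every component \(x\) is read through a known column-stochastic matrix \(A_{x,t}\) with diagonal entries at least \(1/2+\gamma\). The matrices may be selected by any non-anticipative policy. Let \(e_{x,t}\) be the indicator vector of the reading. Let \(\hat p_x\) be a probability vector nearest in \(\ell_1\) to the average of the vectors \(A_{x,t}^{-1}e_{x,t}\).

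**Corollary 1.** *Let A 1–A 3 hold and let \(0<\epsilon,\delta<1/2\). After \(\exp(C\log^2(1/\epsilon))\log(N/\delta)\) training rounds, with probability at least \(1-\delta\), the policy \(\mu^\circ\) computed from the \(\hat p_x\) costs at most \((1+\epsilon)J^*\) in a fresh environment drawn from the true laws.*

**Proof.** See Appendix.

Thus the components can be estimated separately, under any training policy, and used by certainty equivalence. The accuracy required of them does not depend on the length of the mission.

### E. Limits of the Principle

**Proposition 2.** *For suitable fixed values of the constants, the following hold.*

*(a) Under A 1–A 3, no algorithm approximates \(J^*\) within a factor \(1+\epsilon\) in time polynomial in the input size and \(1/\epsilon\), unless P = NP.*

*(b) If \(Q\) is instead uniform on an explicit list of maps, it is NP-hard to distinguish \(J^*\le X\) from \(J^*\ge1.01X\), even with exact motion and exact local sensing.*

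**Proof.** See Appendix.

The component readings in A 2 are also needed. Take the path \(0,\dots,\Lambda\), with \(q_0=0\) and independent fair bits elsewhere. Let every control report the exact state and the sums modulo 2 of adjacent bits in the footprint. Two controls \(u\in\{0,1\}\) move forward, at an unobserved cost of 1 if \(u=q_s\) and 2 otherwise. Staying and moving backward cost 2.

A robot with memory recovers every bit, so \(J^*=\Lambda\). A controller that starts without memory and stays away from \(0\) cannot distinguish the bits from their complements. It therefore pays \(3/2\) per forward step in expectation. Forgetful legs of bounded range thus lose a factor \(3/2-o(1)\).

## V. DISCUSSION

The architecture of \(\mu^\circ\) is that of sequential composition [8] and of the feedback-based information roadmap [9], where local controllers make edge costs independent of history. Theorem 1 shows that such an architecture can approach the unrestricted optimum, even with an unknown map and a route fixed in advance. In [10], [11] the small parameter is the noise level. Here it is the inverse of the leg length.

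Several tools in the proof are borrowed. Comparing a long random path with a coarse skeleton is familiar from first-passage percolation [18]. Sequential coupling controlled by relative entropy is due to Marton [19]. The use of (1) after conditioning resembles the proof of parallel repetition [20]. Step 2 of the proof of Proposition 1 is a coarse form of loop erasure [21], and the counter in GO comes from noisy search [17]. The new ingredient is the rehearsal and trial construction. It reconnects a fictitious history to the physical world when the pose is hidden, and it keeps one discrepancy from corrupting the rest of the run.

The result has four limitations.

- The dependence on \(\epsilon\) is far too large for direct use, and Proposition 2 does not match it.
- The objective is cost to a goal, rather than the discounted cost of [1].
- A noisy position reading must be available everywhere, although it may be expensive.
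- Unknown terrain may be costly or slippery, but A 3 excludes unknown impassable obstacles.

## APPENDIX

### A. Proof of Lemma 1

For FIX, apply the sensing control \(Cn\) times and take the most frequent value of each of the at most \(2^d+1\) readings. Hoeffding's inequality gives the error bound.

GO\((r)\) works in rounds and keeps a counter, initially zero. In each round it senses a constant number of times and takes the most frequent position reading \(\hat s\). The constant is chosen so that \(\hat s\) is wrong with probability at most \(\gamma/2\le1/4\). Then:

- If \(\hat s=r\), the counter is raised by one.
- If \(\hat s\ne r\) and the counter is positive, it is lowered by one.
- Otherwise the robot applies the control of A 3 that would move \(\hat s\) one step toward \(r\).

The routine stops when the counter reaches \(n\). At that moment \(\hat s=r\), so the true state is in \(B(r,1)\).

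Let \(\Phi\) equal \(\rho(s,r)\) plus the counter when the current state \(s\) differs from \(r\), and minus the counter when \(s=r\). The robot moves only when the counter is zero, so a round changes \(\Phi\) by at most one. A round decreases \(\Phi\) with probability at least \((1-\gamma/2)(1/2+\gamma)\ge1/2+\gamma/2\). Since \(\Phi\ge-n\), the expected number of rounds is at most \((\rho(s,r)+n)/\gamma\), with \(s\) the initial state.

A wrong stop requires the counter to climb from \(0\) to \(n\) while the robot stands away from \(r\). By gambler's ruin, a given round begins such a climb with probability at most \(\tfrac14 3^{-(n-1)}\le2^{-n}\). Summing over rounds proves the lemma. ∎

### B. Proof of Lemma 2

Fix \(Q\). Every GO ends within distance one of its target. Hence every action of a leg from \(z\) begins within distance \(2\ell+1\) of \(z\). Given the past, that action has expected cost at most \(C\ell\) and fails with probability at most \(\eta=C\ell2^{-n}\).

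Call a leg faulty once one of its routines, or the GO closing the previous leg, has failed. Until then, couple it to its ideal run by using the same outcomes for ordinary controls. Each action begun before the fault has conditional expected cost at most its ideal charge.

A fault has probability at most \((\ell+1)\eta\), and the rest of the leg then costs at most \(C\ell^2\) in expectation. Repetitions of GO\((g)\) are needed only after a fault, and they cost \(O(n)\) in expectation. The excess per leg is therefore at most \(C\ell^42^{-n}\). By (3), this is at most \(1/n\) for large \(n\). ∎

### C. Proof of Proposition 1

A randomized policy is a mixture of deterministic ones. It is therefore enough to treat a deterministic \(\mu\) with \(J=J(\mu)<\infty\). Note that \(ET\le J\). Let the process continue after \(T\), and denote its law by \(P\).

The *record* \(\omega_t\) consists of all states, controls and observations up to time \(t\), together with the components in the footprints of \(s_0,\dots,s_t\). By F3, the unrecorded components have their prior law given \(\omega_t\). Put

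\[
k_i=n^{2+6i},\qquad t_0=k_{R+1},\qquad t_1=n^{3\lambda}t_0,
\]

so that \(\ell=4t_1\).

**Step 1: Short missions.** Suppose that \(\rho(s_0,g)<t_0\), and let \(G(t)=E(T-t)_+\). For \(t_0\le t\le2t_1\), consider the leg that follows \(\mu\) for \(t\) steps and then applies GO\((g)\). Since \(\rho(s_t,g)+n\le3t\),

\[
W\le J-G(t)+3\lambda t\,P(T>t). \tag{7}
\]

If \(3\lambda tP(T>t)\le G(t)\) for some \(t\in[t_0,t_1)\), then \(W\le J\). Otherwise, throughout that range,

\[
G(t+1)=G(t)-P(T>t)\le\Big(1-\frac1{3\lambda t}\Big)G(t).
\]

It follows that \(G(t_1)\le(t_0/t_1)^{1/(3\lambda)}ET=ET/n\). Since \(t_1P(T>2t_1)\le G(t_1)\), taking \(t=2t_1\) in (7) gives \(W\le(1+6\lambda/n)J\).

From now on assume that \(\rho(s_0,g)\ge t_0\). Fix \(i\in\{0,\dots,R\}\), to be chosen in Step 7, and put

\[
k=k_i,\qquad w=nk,\qquad b=n^3k,\qquad K=n^6k=k_{i+1}.
\]

Then \(T\ge K\), and \(\ln K\le n\) for large \(n\).

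**Step 2: Erasing loops.** For \(1\le t\le T\), define

\[
\operatorname{lag}(t)=\max\Big\{t-t':\ 0\le t'\le t,\ \rho(s_{t'},s_t)\le\frac{t-t'}{2\lambda}\Big\}.
\]

Let \(f(j)\) be the expected number of times \(t\in[1,T]\) with \(\operatorname{lag}(t)\ge j\).

Scan backward from \(t=T\) until time \(0\) is reached. If \(\operatorname{lag}(t)\ge K\), *erase* the times in \((t-\operatorname{lag}(t),t]\) and continue from \(t-\operatorname{lag}(t)\). Otherwise *keep* \(t\) and continue from \(t-1\).

Let \(I\) be the number of erasures and \(\Delta\) the number of erased times. Every kept time has lag less than \(K\). Consequently

\[
I\le T/K,\qquad E\Delta\ge f(K).
\]

Let \(\mathcal B\) be the set of kept times with lag at least \(k\). Then \(E|\mathcal B|\le f(k)-f(K)\).

Call \(a\) *eligible* if \(a,a+1,\dots,a+b\) are all kept. Call an eligible \(a\) *spoiled* if either \(\operatorname{lag}(a)\ge k\), or

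\[
\rho(s_t,s_{t'})\le2k+2\quad\text{for some }t\in[a+w,a+b]\text{ and }t'\le a. \tag{8}
\]

*Claim: at most \(16\lambda|\mathcal B|\) times are spoiled.*

Suppose that (8) holds, and put \(j=t-a\ge w\). For \(n\ge32\lambda\) we have \(2k+2\le j/(8\lambda)\). Every integer \(t''\in[t-j/(8\lambda),t]\) then satisfies

\[
t''-t'\ge j/2\ge k,\qquad \rho(s_{t''},s_{t'})\le\frac j{4\lambda}\le\frac{t''-t'}{2\lambda}.
\]

These times are kept, so they belong to \(\mathcal B\). Hence \(\mathcal B\) has density at least \(1/(16\lambda)\) in \(\{a,\dots,t\}\). If instead \(\operatorname{lag}(a)\ge k\), the same is true of \(\{a\}\).

Thus every spoiled time begins an interval in which \(\mathcal B\) has that density. Repeatedly take the interval of the leftmost uncovered spoiled time. The resulting intervals are disjoint and cover all spoiled times, which proves the claim.

By averaging, there is a deterministic residue \(\theta\) modulo \(b\) for which the set \(\mathcal A\) of eligible times congruent to \(\theta\) satisfies

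\[
E\,\#\{a\in\mathcal A:\ a\text{ spoiled}\}\le16\lambda\,\frac{f(k)-f(K)}b. \tag{9}
\]

For \(a\in\mathcal A\), *block* \(a\) consists of the steps from time \(a\) to time \(a+b\). Let its cost be \(C_a=\sum_{t=a}^{a+b-1}c_t\). The blocks are disjoint and avoid the erased steps, each of which costs at least one. Therefore

\[
E\sum_{a\in\mathcal A}C_a\le J-E\Delta. \tag{10}
\]

**Step 3: The skeleton.** The kept times form at most \(I+1\) intervals. In each, the blocks form a single run, possibly empty, and leave at most \(2b\) steps uncovered. The steps outside the blocks therefore form at most \(I+2\) gaps. The distances between the endpoints of the gaps sum to at most

\[
\min\{T,\ \Delta/(2\lambda)+2b(I+1)\}.
\]

Join the endpoints of each gap by a shortest path, chosen by a fixed rule. Cut this path into as few *transfers* of length at most \(b\) as possible. There are at most \(T/b+I+2\le2T/b\) transfers. Performed by GO, they have total charge at most

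\[
\Delta/2+CT/n. \tag{11}
\]

In chronological order, the blocks and transfers form an itinerary from \(s_0\) to \(g\). It has at most \(3T/b\) *moves*, each with displacement at most \(b\). Divide it into groups of \(K/b\) consecutive moves, the last possibly shorter. There are at most \(4T/K\) groups. Their endpoints \(z_0=s_0,z_1,\dots\) satisfy \(\rho(z_{j-1},z_j)\le K\).

The *skeleton* is \(\Xi=(\mathcal A,(z_j)_j)\). It has a prefix code of length at most \(C(T/K)\ln K\), as follows.

- Each waypoint takes \(O(\log K)\) bits given the previous one, by A 1.
- The set \(\mathcal A\) is specified by the endpoints of its runs. These are at most \(4T/K\) ordered integers in \([0,T]\). Encode each successive difference \(x\) in \(O(1+\log(1+x))\) bits. By concavity, the total is \(O((T/K)\log K)\).

Hence

\[
H(\Xi)\le C\,\frac{ET}K\ln K\le C\,\frac{ET}{n^2b}.
\]

Let \(\tau_a\) be the distance between the laws of \(\omega_{a+b}\) given \((\omega_a,\Xi)\) and given \(\omega_a\). Since \(|\mathcal A|\le T/b\), F2 gives

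\[
E\sum_{a\in\mathcal A}\tau_a\le C\,\frac{ET}{nb}. \tag{12}
\]

**Step 4: A trial.** Consider a robot with ideal routines in a *physical* environment \(\tilde Q\). It holds a fictitious record \(\omega_a\) and stands at the fictitious state \(s_a\). Put

\[
Z_a=\bigcup_{t\le a}B(s_t,k+1).
\]

Define a hybrid environment as follows. On \(Z_a\), use the values recorded in \(\omega_a\), and draw the remaining values privately from the prior. Outside \(Z_a\), use \(\tilde Q\). A *trial* has two phases.

*Rehearsal.* Simulate internally the next \(w\) steps of \(\mu\) in the hybrid environment. After each simulated step, apply GO to the simulated state and then FIX. This supplies every physical component that the simulation needs. At the end, the robot stands at the simulated state of time \(a+w\).

*Live phase.* At each of the times \(a+w,a+w+k,\dots,a+b-k\), the current state \(x\) is known. If \(\rho(x,s_{t'})\le2k+2\) for some \(t'\le a\), the trial stops and is called *interrupted*. Otherwise the robot physically applies the next \(k\) controls of \(\mu\), and then FIX. The policy is given the fictitious, rehearsed and live observations in order. It is not given the outputs of FIX.

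The *outcome* \(O\) consists of the rehearsal record, the live observations, and the live outputs of FIX. The same rules define a function \(O(\omega_{a+b})\) of any record extending \(\omega_a\). Trials have two properties.

**(T1)** *Suppose that, given everything the robot has retained, the physical components in \(B(s_a,b+1)\setminus Z_a\) are independent with their prior laws. Then \(O\) has the law \(\alpha\) of \(O(\omega_{a+b})\) under \(P(\cdot\mid\omega_a)\). The expected charge of the ordinary controls is at most \(E[C_a\mid\omega_a]\).*

Indeed, on the only ball that can be touched, the hybrid environment has the law of \(Q\) given \(\omega_a\). A live stage beginning at \(x\) touches only \(B(x,k+1)\). This ball is disjoint from \(Z_a\), so the physical and hybrid environments agree on it. The trial therefore generates an initial part of the process \(P(\cdot\mid\omega_a)\).

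**(T2)** *Let \(V(O)\) be the union of the balls \(B(x,k+1)\) over the states \(x\) that are visited in the rehearsal or reported by FIX. Given \(\tilde Q\) and \(\omega_a\), the probability of an outcome \(o\) depends on \(\tilde Q\) only through \(V(o)\). Moreover, \(V(o)\subseteq B(s_a,2b)\).*

This holds because every live stage stays, with its footprints, in the ball of radius \(k+1\) around its known starting state.

**Step 5: The emulator.** The following procedure is used only in the proof, so its computational cost is irrelevant. It first draws \(\Xi\). It then generates a fictitious record with law \(P(\cdot\mid\Xi)\) while physically carrying out the associated itinerary. In this thought experiment, \(\tilde Q\) is redrawn independently from the prior at the start of every group of moves.

Across each gap, the emulator extends the record privately, using its conditional law given the current record and \(\Xi\). It then performs the transfers. At a block \(a\in\mathcal A\), it acts as follows.

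1. If \(\rho(s_a,s_{a'})\le4b\) for an earlier rejected block \(a'\), the block is *skipped*. The record \(\omega_{a+b}\) is drawn from \(P(\cdot\mid\omega_a,\Xi)\).
2. Otherwise it runs a trial and applies F1, where \(\alpha'\) is the law of \(O(\omega_{a+b})\) under \(P(\cdot\mid\omega_a,\Xi)\). This accepts or rejects the block and produces \(O'\). The record \(\omega_{a+b}\) is drawn from \(P(\cdot\mid\omega_a,\Xi,O(\omega_{a+b})=O')\).
3. In either case it applies GO to the fictitious state \(s_{a+b}\).

The emulator retains nothing from the physical world except the outcomes of its trials. It closes group \(j\) with GO\((z_j)\). On an outcome of probability zero it proceeds directly to that final GO.

The hypothesis of (T1) holds at every trial. By (T2) and F3, given the emulator's retained history, the physical components outside the sets \(V(O)\) of earlier trials in the current group still have their independent prior laws. There are two kinds of earlier trial.

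- If it was accepted, its known states are states of the fictitious record at times at most \(a\). Thus \(V(O)\subseteq Z_a\).
- If it was rejected, at block \(a'\), then \(V(O)\subseteq B(s_{a'},2b)\). Since block \(a\) was not skipped, this set misses \(B(s_a,b+1)\).

So (T1) applies, and F1 shows that each extension of the record has its correct conditional law given the emulator's whole history. By induction, the fictitious record and \(\Xi\) have their joint law under \(P\). Also, a trial is rejected with conditional probability \(\|\alpha-\alpha'\|\le\tau_a\).

Now condition on the emulator's history at the start of group \(j\). This history determines \(z_{j-1}\) and \(z_j\), and it is independent of the new physical environment. The group uses at most \(2K+1\le\ell\) actions, and its GO targets lie in \(B(z_{j-1},K)\). It is therefore a randomized leg from \(z_{j-1}\) to \(z_j\). Its conditional expected charge is at least \(\Gamma(z_{j-1},z_j)\). Summing over the groups gives

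\[
W\le E\sum_j\Gamma(z_{j-1},z_j)\le E[\text{total charge of the emulator}]. \tag{13}
\]

**Step 6: The charges.** In one block, the rehearsal is charged at most \(3\lambda nw=3\lambda b/n\). The live FIX operations are charged at most \(\lambda nb/k\le\lambda b/n\). By (T1), the ordinary controls have conditional expected charge at most

\[
E[C_a\mid\omega_a]\le E[C_a\mid\omega_a,\Xi]+\kappa b\tau_a .
\]

The closing GO of a block is charged \(\lambda n\) if the trial was accepted and not interrupted, because the robot is then already at \(s_{a+b}\). Call every other block *exceptional*. An exceptional block incurs an additional charge of at most \(2\lambda b\).

An accepted but interrupted trial exhibits (8) in the fictitious record, so its block is spoiled.

Next suppose that an unspoiled block \(a\) is skipped because of a rejected block \(a'\). Then \(a-a'\ge b>\operatorname{lag}(a)\), and so

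\[
\frac{a-a'}{2\lambda}<\rho(s_a,s_{a'})\le4b.
\]

Each rejection therefore causes at most \(8\lambda\) unspoiled blocks to be skipped. Skipped blocks run no trial, so they cause no further skips. It follows that

\[
\#\text{exceptional}\le\#\text{spoiled}+(1+8\lambda)\,\#\text{rejected}.
\]

The expected number of rejections is bounded by (12). The GO operations closing the groups add at most \(4\lambda nT/K\). Combining these bounds with (9)–(13) gives

\[
\begin{aligned}
W&\le(J-E\Delta)+\tfrac12E\Delta+\frac Cn\,ET+32\lambda^2\big(f(k)-f(K)\big)\\
&\le\Big(1+\frac Cn\Big)J-\tfrac12f(k_{i+1})+32\lambda^2\big(f(k_i)-f(k_{i+1})\big).
\end{aligned} \tag{14}
\]

**Step 7: Choosing the scale.** If the last two terms of (14) have a nonpositive sum for some \(i<R\), the proposition follows. Otherwise, for every \(i<R\),

\[
f(k_{i+1})\le\Big(1-\frac1{64\lambda^2+1}\Big)f(k_i).
\]

Since \(f(k_0)\le ET\), the choice of \(R\) gives \(f(k_R)\le ET/n\). Taking \(i=R\) in (14) completes the proof. ∎

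### D. Proofs of Theorem 1 and Corollary 1

Proposition 1 and (5) give

\[
J^*\le J(\mu^\circ)\le(1+1/n)W\le(1+C/n)J^*.
\]

Taking \(n=\lceil C/\epsilon\rceil\), with \(C\) large, proves (6) and shows that \(W\) is the required approximation to \(J^*\).

An ideal run from \(s\) stays in \(B(s,2\ell)\). At each step there are \(\ell^{O(1)}\) choices of action, next state, observation and newly touched component values. Hence all complete histories and their probabilities can be listed in \(\ell^{O(\ell)}\) operations. Grouping them by observed history and applying backward induction gives \(\Gamma(s,r)\). The graph in (4) has at most \(N(\ell+1)^d\) edges, and Dijkstra's algorithm gives the stated total. ∎

For the corollary, diagonal dominance gives \(\|A_{x,t}v\|_1\ge2\gamma\|v\|_1\) for every \(v\). The vectors \(A_{x,t}^{-1}e_{x,t}\) therefore have norm at most \(1/(2\gamma)\), and their conditional mean given the past is \(p_x\). Put \(\eta=1/(n\ell^3)\). By the Azuma–Hoeffding inequality and a union bound, \(C\eta^{-2}\log(N/\delta)\) rounds give \(\max_x\|\hat p_x-p_x\|\le\eta\) with probability at least \(1-\delta\).

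A leg touches at most \(2^d\ell\) components and has charge at most \(C\ell^2\). Couple the components under the two laws as they are first touched. The expected charge of any fixed leg then changes by at most \(C\ell^3\eta=C/n\).

Every leg has charge at least one, so the expected charge of every route changes by a factor \(1+O(1/n)\). The route and legs optimal for the estimates therefore have true expected charge at most \((1+C/n)W\). Lemma 2 and Proposition 1 finish the proof. ∎

### E. Proof of Proposition 2

**(a)** Take a CNF formula with \(v\) variables and \(m\) clauses, and put \(\Lambda=2m+v+1\). The states are the triples \((i,j,f)\) with \(0\le i\le\Lambda\), \(1\le j\le m\) and \(f\in\{0,1\}\). Two states are adjacent when each of their first two coordinates differs by at most one. The start is \((0,1,0)\), the goal is \((\Lambda,1,0)\), and the map is constant. Exact sensing and exact moves to neighbors cost 2.

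Two further controls, \(0\) and \(1\), give no observation and increase \(i\) by one. They act as follows.

- The first \(m\) steps make \(j\) uniform. When \(j=i+1\), it increases with probability \((m-j)/(m-j+1)\). Otherwise it is unchanged.
- In the next \(v\) steps, the control is read as the value of the next variable. The flag \(f\) is set to 1 if this value satisfies clause \(j\).
- The following step costs \(3/2\) if \(f=0\). Every other use of these controls costs 1.
- The last \(m\) steps return \((j,f)\) to \((1,0)\).

Assumptions A 1–A 3 hold. A deterministic policy follows a fixed sequence of controls until it first uses one of cost 2. If it does so within \(\Lambda\) steps, it pays at least \(\Lambda+1\). Hence \(J^*\) equals \(\Lambda\) plus half the least possible fraction of unsatisfied clauses. An approximation with \(\epsilon=1/(5m\Lambda)\) decides satisfiability.

**(b)** Feige's theorem [22], in its regular form (see also [23]), gives the following. Given \(t\) and \(m\) subsets of a universe \(U\), each of size \(|U|/t\), it is NP-hard to distinguish two cases:

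- some \(t\) of the sets partition \(U\);
- every \(t\) of the sets cover at most \(2|U|/3\) elements.

We may assume that \(t\ge1000\), since smaller values can be decided by enumeration.

Put \(\Lambda=1000m\). In the planar grid take \(t+1\) vertical paths, each with \(2m\) vertices. Join consecutive paths by \(m\) horizontal corridors of length \(3\Lambda\), placed on alternate rows. The start and goal lie on the first and last paths.

Draw a hidden uniform element \(e\in U\). In every corridor numbered \(j\), the middle \(\Lambda\) vertices are slow exactly when \(e\) is not in set \(j\). Controls cost 2 at slow vertices and 1 elsewhere. Motion is exact, and the state and footprint are observed exactly.

In the first case, try the sets of the partition in successive stages, and keep to the first fast row found. The expected number of slow crossings is \((t-1)/2\). Thus

\[
J^*\le3.5\Lambda t+2m(t+1)\le3.503\,\Lambda t.
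\]

In the second case, call an excursion into a corridor a *test* if it observes a middle vertex, and say that the test fails if that vertex is slow. Any successful run makes at least \(t\) tests. It costs at least \(3\Lambda t\), plus \(\Lambda\) for each failed test, since such a test either crosses the slow part or turns back.

Until a test succeeds, a deterministic policy tests a fixed sequence of sets. For \(j\le t\), its first \(j\) tests therefore all fail with probability at least \(\max\{1-j/t,1/3\}\). Summing over \(j\) gives

\[
J^*\ge\Lambda(3t+5t/9-1)\ge3.554\,\Lambda t.
\]

The ratio of the two bounds exceeds \(1.01\). ∎
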